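# A Short Pathwise Proof of the Regret Bound for Sliding Window Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sliding window Monte Carlo Tree Search (SW-MCTS) allows an agent to plan while its rewards change. Nguyen et al. bound its regret at the root after $t$ iterations by $O(KD\sqrt{\mathbb E[\Upsilon_t]\log t/t})$, where $K$ is the branching factor, $D$ the depth, and $\Upsilon_t$ the number of breakpoints. We give a short, self-contained proof of this bound. Its main idea is an inequality that telescopes along the selected path and compares each node on it directly with the root. We assume a finite tree, bounded independent leaf payoffs, and finitely many breakpoints that do not depend on the horizon. The bound then holds for the realized regret, almost surely for all large $t$, for every positive exploration constant. If several leaves are optimal, their number enters the constant. We also prove that the action recommended by visit count or by average payoff fails with vanishing probability. Two examples show that the theorem does not extend to the action sampled in the very last iteration, nor to the mean regret when breakpoints are random.

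**Index Terms**—Monte Carlo Tree Search, Sliding Window, Regret Analysis, Non-Stationary Rewards

## 1 Introduction

Monte Carlo Tree Search is widely used for planning in teams of robots. In such teams, the value of a path changes as the environment evolves and as other agents revise their plans. SW-MCTS, proposed by Nguyen, Nguyen, Kim, Rizzo, and Nguyen [1], responds to these changes by running the UCT algorithm [2] on recent samples only.

The main theorem of [1] bounds the regret at the root and states that the probability of failure vanishes. Its proof treats each internal node as a switching bandit with drifting payoffs. It first establishes four lemmas on such bandits, concerning suboptimal pulls, bias, concentration, and failure, and then transfers them to the tree. The transfer is delicate, because the payoff of an internal node is produced by the search below it.

In this paper, we show that no bandit theory for internal nodes is needed. If the average payoff at the root is nearly optimal in the current window, then a suboptimal branch can be selected only while it has $O(\log t)$ samples. This keeps the average at the root nearly optimal. It therefore suffices that the first window is good, and during that window the algorithm is plain UCT. Our contributions are:

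- We prove a deterministic inequality between the root and any node on the selected path. It replaces the level-by-level propagation of error bounds.
- We deduce the regret bound of [1], almost surely for large $t$ and with an explicit constant, together with the vanishing failure probability of the recommended action. We assume only bounded independent leaf payoffs and finitely many breakpoints. No drift condition on internal nodes is used.
- We show by example that two other readings of the theorem are false.

Section 2 discusses earlier work. Sections 3 and 4 describe the model and the algorithm. Section 5 states the results, and Section 6 concludes. All proofs are in the appendices.

## 2 Background and Related Work

The practice of analyzing a search tree through drifting bandits goes back to Kocsis, Szepesvári, and Willemson [2], [3]. Best et al. [4] extended it to discounted statistics, and the analysis in [1] builds on both. Shah, Xie, and Xu [5] pointed out that a logarithmic bonus does not provide the exponential concentration at internal nodes that the original recursion requires. They obtained a rigorous recursion with polynomial bonuses, which changes the algorithm.

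For the logarithmic bonus, Coquelin and Munos [6] observed that UCT visits every node infinitely often, although its transient can be extremely long (see also [7]). Closest to our setting, Li et al. [8] recently proved a logarithmic regret bound for a cost-aware UCT, using two quantitative inductions on depth. Their result concerns fixed deterministic rewards and has no window. Our Lemma 1 is a qualitative form of this familiar argument, which also appears in [9], and we claim no novelty for it. Sample-path analyses of one-level index policies are given in [10], [11].

Sliding window UCB and its tuning are due to Garivier and Moulines [12], from whom we take the device of counting visits window by window. The remark that the window algorithm resembles its stationary version when breakpoints are finite in number is made in [1]. From [6] we take the idea of centering the payoffs of a node at the means of the leaves actually sampled. The Flat-UCB and BAST scores of [6] are monotone along the selected path by construction. Our Lemma 3 gives a similar property for the unmodified UCT scores, and we have not found it in the literature.

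## 3 System Model and Problem Definition

### 3.1 Basic Assumptions

We consider a finite tree $\mathcal T$ with root $i_0$ and depth $D\ge1$, in which each node has at most $K$ children. The *environment*, which may be random, assigns to each leaf $\ell$ and iteration $u\ge1$ a payoff distribution on $[0,1]$ with mean $\mu_{\ell,u}$. A *breakpoint* is an iteration after which some distribution changes, and $\Upsilon_t$ counts the breakpoints before $t$. As in [1, Theorem 1], other agents enter the model only through these distributions.

**Assumption 1.** (Independence) Given the environment, the leaf payoffs $Y_{\ell,u}$ are independent and have the assigned distributions. The random choices of the algorithm are independent of the environment and of the payoffs.

**Assumption 2.** (Finite Number of Changes) $0<\sup_t\mathbb E[\Upsilon_t]<\infty$.

Positivity is needed only to define the window. By monotone convergence, there is almost surely a last breakpoint. Let $\mu_\ell$ be the mean of leaf $\ell$ after it. For any node $v$, let $\mu_v$ be the largest $\mu_\ell$ in the subtree of $v$, and put $\mu^*=\mu_{i_0}$.

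A node $v$ is *optimal* if $\mu_v=\mu^*$, and *suboptimal* otherwise. Let $q$ be the number of optimal leaves. Let $\Delta$ be the smallest value of $\mu^*-\mu_\ell$ over suboptimal leaves, with $\Delta=1$ if there are none. The setting of [1], with a unique best arm at each node, has $q=1$.

### 3.2 Problem Formulation

Iteration $u$ ends at a leaf $L_u$ and receives $F_u=Y_{L_u,u}$. We call the iteration suboptimal if $L_u$ is suboptimal. The regret at the root is $|\bar F_t-\mu^*|$, where $\bar F_t=\frac1t\sum_{u\le t}F_u$.

A *failure* occurs when the search recommends a suboptimal child of the root. Let $J$ consist either of all $t$ iterations or of the last $\tau$, where $\tau$ is the window defined below. We cover three recommendation rules:

- **R1:** a child visited most often during $J$;
- **R2:** a child with the highest average payoff during $J$;
- **R3:** the child visited at an iteration drawn uniformly from $J$.

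## 4 The Sliding Window MCTS Algorithm

For a horizon $t$, the algorithm uses the constant window

$$\tau=\left\lceil\sqrt{16\,t\log t/\mathbb E[\Upsilon_t]}\,\right\rceil. \tag{1}$$

By Assumption 2, $\tau=\Theta(\sqrt{t\log t})$. At iteration $u$, the window $W_u$ consists of the iterations $w\ge1$ with $u-\tau\le w<u$. Let $N_u(v)$ be the number of visits to $v$ in $W_u$, and let $X_u(v)$ be their average payoff.

Each iteration starts at the root. At an internal node $i$ whose children have all been visited before, it moves to a child $j$ that maximizes

$$U_u(j)=X_u(j)+c\sqrt{\frac{\log N_u(i)}{N_u(j)}},\qquad c=\sqrt2\,C_p>0, \tag{2}$$

where $C_p$ is the exploration constant and $U_u(j)=+\infty$ if $N_u(j)=0$. Ties are broken by a fixed or random rule. If instead $i$ has children that were never visited, one of them is *expanded* uniformly at random, and a random rollout continues from it to a leaf. The nodes on the path, down to the expanded node if there is one, count as visited and are credited with $F_u$.

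Each horizon defines its own run. To speak of almost sure limits, we let all runs share the environment, the payoffs $Y_{\ell,u}$, and the random choices. This does not alter the distribution of any single run. The *reference run* is the one with $\tau=\infty$, that is, plain UCT. A run with window $\tau$ coincides with the reference run during its first $\tau$ iterations.

## 5 Theoretical Bound on SW-MCTS Performance

The proof has three ingredients: (1) the first window is good; (2) the sampling noise is small; and (3) a selected node cannot lag far behind the root.

### 5.1 Three Elementary Estimates

The first lemma concerns the reference run. It requires no rate of convergence.

**Lemma 1.** Almost surely, the reference run visits every node infinitely often, and only $o(n)$ of its first $n$ iterations are suboptimal.

Next, define the noise $\xi_u=F_u-\mu_{L_u,u}$. For a node $v$ and an interval $J$ of iterations, let $n(v,J)$ be the number of $u\in J$ for which $L_u$ lies in the subtree of $v$. Let $S(v,J)$ be the sum of $\xi_u$ over these iterations.

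**Lemma 2.** Almost surely, for all large $t$, the run with horizon $t$ satisfies

$$|S(v,J)|\le2\sqrt{n(v,J)\log t} \tag{3}$$

for every node $v$ and every interval $J\subseteq[1,t]$.

The last lemma is the key step. It involves no probability.

**Lemma 3.** Let $u\le t$, and suppose that no node is expanded at iteration $u$ or during $W_u$. If iteration $u$ visits a node $j$ with $N_u(j)\ge1$, then

$$X_u(i_0)\le X_u(j)+c\sqrt{\frac{\log t}{N_u(j)}}. \tag{4}$$

The proofs are in Appendices A, B, and C.

**Remark:** Inequality (4) is what one would obtain if $j$ were a child of the root. Nothing is lost with depth.

### 5.2 Upper Bound on SW-MCTS

**Theorem 1.** Let SW-MCTS run with any $C_p>0$ and the window (1) on a tree of depth $D$ and branching factor $K$, under Assumptions 1 and 2. Almost surely, for all sufficiently large $t$,

$$|\bar F_t-\mu^*|\le\left(3+\frac{(c+2)^2}{\Delta^2}\,qKD\sqrt{\mathbb E[\Upsilon_t]}\right)\sqrt{\frac{\log t}{t}}. \tag{5}$$

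In particular, almost surely,

$$|\bar F_t-\mu^*|=O\!\left(KD\sqrt{\frac{\mathbb E[\Upsilon_t]\log t}{t}}\right).$$

Moreover, under each of the rules R1–R3, the probability of failure at the root tends to zero as $t\to\infty$.

The regret bound is proved in Appendix D, and the claim on failure in Appendix E. We add three observations.

- *The constant.* If $q=1$ and $\mathbb E[\Upsilon_t]\ge1$, the implied constant is $3+(c+2)^2/\Delta^2$. In general it also depends on $q$ and on $\lim_t\mathbb E[\Upsilon_t]$.
- *The transient.* The horizon from which (5) holds is random, and it depends on the tree and on the breakpoints. It includes the transient of plain UCT, which can be very long [6], [7].
- *The mode of convergence.* Like the statement of [1, Theorem 1], the bound concerns the realized payoff. It implies that (5) holds with probability tending to one, and that the mean regret tends to zero. We do not prove the same rate for the mean regret.

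### 5.3 Limits of the Statement

The theorem in [1] does not define failure, but Lemma 4 of that paper is written for the arm pulled at iteration $t$. Also, Lemma 2 of that paper bounds an expectation. The next result shows that neither form can be adopted in Theorem 1 under its hypotheses.

**Proposition 1.** For every $C_p>0$, there are instances satisfying Assumptions 1 and 2 in which, respectively:

(a) for infinitely many horizons $t$, iteration $t$ visits a suboptimal child of the root with probability at least $1/2$;

(b) $\mu^*-\mathbb E[\bar F_t]\ge1/\log t$ for all large $t$.

The proof is in Appendix F. Part (a) arises because the algorithm never stops exploring. Rule R3 shows that the claim about the sampled arm becomes true after averaging over the last window. Part (b) uses a breakpoint at a random time.

## 6 Conclusions

We have derived the regret bound for SW-MCTS from the consistency of UCT, one concentration inequality, and a telescoping comparison along the selected path. The bound holds almost surely for large horizons when the environment has finitely many breakpoints. Two questions lie outside this argument. One is whether the same rate holds in the mean when the breakpoints are deterministic. The other is what happens when their positions grow with the horizon. Both call for an understanding of how the search recovers from a bad window.

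## Appendix A: Proof of Lemma 1

Throughout the appendices we condition on the environment. In the reference run, the counts $N_u(v)$ are nondecreasing in $u$.

*Every node is visited infinitely often.* This holds for the root. Suppose it holds for $i$ but not for its child $k$. Unvisited children are expanded first, so $N_u(k)$ is eventually a positive constant. Hence $U_u(k)/\sqrt{\log N_u(i)}$ has a positive limit. Some other child $j$ is visited infinitely often, and for it $U_u(j)/\sqrt{\log N_u(i)}\to0$. Thus $j$ is eventually never selected, a contradiction.

*Almost surely, $X_u(v)\to\mu_v$ for every $v$.* A leaf is chosen before its payoff is seen, so the payoffs collected there after the last breakpoint are i.i.d. The claim for leaves is then the strong law of large numbers.

Now suppose the claim holds for the children of $i$. Take children $k$ and $j$ with $\mu_k=\mu_i>\mu_j$. Whenever $j$ is selected at a sufficiently late iteration,

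$$c\sqrt{\log N_u(i)/N_u(j)}\ge X_u(k)-X_u(j)\ge(\mu_i-\mu_j)/2.$$

It follows that $N_u(j)=O(\log N_u(i))$. Apart from at most one sample, taken when $i$ was expanded, $X_u(i)$ is the average of its children's values weighted by their counts. The children with $\mu_j<\mu_i$ have vanishing weight, so $X_u(i)\to\mu_i$.

Once all nodes are expanded, every suboptimal iteration moves at some point from a node $i$ to a child $j$ with $\mu_j<\mu_i$. We have just shown that each such $j$ receives $O(\log n)$ visits in the first $n$ iterations. ∎

## Appendix B: Proof of Lemma 2

Hoeffding's lemma [13] states that $\mathbb E[e^{\lambda Z}]\le e^{\lambda^2/8}$ for all real $\lambda$, if $Z$ has mean zero and takes values in an interval of length one. It applies to $\xi_u$, conditionally on the past and on $L_u$. Fix $t$, $v$, and $J$, and write $S=S(v,J)$ and $n=n(v,J)$. Conditioning successively on the iterations of $J$ gives

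$$\mathbb E\left[\exp\left(\lambda S-\lambda^2n/8\right)\right]\le1. \tag{6}$$

For $1\le m\le t$, Markov's inequality with $\lambda=\pm8\sqrt{\log t/m}$ yields

$$\mathbb P\left(n=m,\ |S|>2\sqrt{m\log t}\right)\le2t^{-8}.$$

There are at most $|\mathcal T|\,t^3$ choices of $(v,J,m)$, so (3) fails with probability at most $2|\mathcal T|\,t^{-5}$. The Borel–Cantelli lemma completes the proof. ∎

## Appendix C: Proof of Lemma 3

We drop the index $u$. Consider one step of the selected path, from a node $i$ to its child $i'$, with $N(i')\ge1$. Since $X(i)$ is a weighted average over the children of $i$, some child $k$ has $X(k)\ge X(i)$ and $1\le N(k)\le N(i)$. Therefore

$$X(i')+c\sqrt{\frac{\log N(i)}{N(i')}}\ \ge\ U(k)\ \ge\ X(i)+c\sqrt{\frac{\log N(i)}{N(i)}}.$$

As $N(i')\le N(i)\le t$, this gives

$$X(i)-X(i')\le c\sqrt{\log t}\left(\frac1{\sqrt{N(i')}}-\frac1{\sqrt{N(i)}}\right).$$

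Summing over the steps from $i_0$ to $j$ proves (4). ∎

## Appendix D: Proof of the Regret Bound in Theorem 1

Fix an outcome for which Lemmas 1 and 2 hold. Choose $s$ such that, in the reference run, all nodes are expanded by iteration $s$, and all breakpoints precede $s$. The number $s$ does not depend on $t$. Once $\tau\ge s$, it has the same properties in the run with horizon $t$.

Let $B$ be the number of suboptimal iterations among the first $\tau+s$ of that run. Its first $\tau$ iterations are those of the reference run, so $B=o(\tau)$ by Lemma 1.

Let $\mathcal E$ be the set of suboptimal nodes whose parent is optimal. Every suboptimal iteration after $s$ visits a node of $\mathcal E$. At most $qD$ internal nodes are optimal, so $|\mathcal E|\le qKD$. Put

$$A=\frac{4(c+2)^2\log t}{\Delta^2},\qquad R=|\mathcal E|(A+1).$$

Take $t$ so large that (3) holds, $s\le\tau$, $2\tau+s\le t$, and

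$$\frac{B+R}{\tau}+2\sqrt{\frac{\log t}{\tau}}\le\frac\Delta2. \tag{7}$$

**Claim.** If $\tau+s<u\le t$ and iteration $u$ visits $j\in\mathcal E$, then $N_u(j)\le A$.

First note a consequence. Suppose the claim holds throughout an interval of at most $\tau$ iterations, all later than $\tau+s$. Applying it at the last visit to $j$ in the interval shows that $j$ is visited there at most $A+1$ times. Hence the interval contains at most $R$ suboptimal iterations.

We prove the claim by induction on $u$, and we may assume $N_u(j)\ge1$. The window $W_u$ has length $\tau$ and lies after $s$. It contains at most $B$ suboptimal iterations up to time $\tau+s$, and at most $R$ later ones by the induction hypothesis. So (3) and (7) give $X_u(i_0)\ge\mu^*-\Delta/2$. Every leaf in the subtree of $j$ has mean at most $\mu^*-\Delta$. By Lemma 3 and (3),

$$\mu^*-\frac\Delta2\ \le\ X_u(j)+c\sqrt{\frac{\log t}{N_u(j)}}\ \le\ \mu^*-\Delta+(c+2)\sqrt{\frac{\log t}{N_u(j)}}.$$

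Thus $N_u(j)\le A$, and the claim follows.

The iterations after $\tau+s$ split into at most $t/\tau$ intervals of length at most $\tau$. The whole run therefore has at most $B+Rt/\tau$ suboptimal iterations. Applying (3) to the root and the interval $[1,t]$, we obtain

$$|\bar F_t-\mu^*|\le\frac{s+B}{t}+\frac{|\mathcal E|}{\tau}+\frac{|\mathcal E|A}{\tau}+2\sqrt{\frac{\log t}{t}}.$$

The first two terms are $o(\sqrt{\log t/t})$. By (1), the third is at most $qKD\,(c+2)^2\Delta^{-2}\sqrt{\mathbb E[\Upsilon_t]\log t/t}$. This proves (5). ∎

## Appendix E: Proof of the Failure Claim in Theorem 1

By Appendix D, for either choice of $J$, the fraction of suboptimal iterations in $J$ tends to zero almost surely. Every visit to a suboptimal child of the root is such an iteration. This settles R3 by bounded convergence. It also settles R1, since a most visited child receives at least a fraction $1/K$ of the visits.

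For R2, we first show that $n(j,J)\to\infty$ almost surely for each child $j$ of the root. Fix $M\ge2$ and set $\Phi_u=\sum_j\max\{M-N_u(j),0\}$. For large $t$, Lemma 1 gives $\Phi_{\tau+1}=0$, and

$$c\sqrt{\log\tau/(M-1)}>1+c\sqrt{\log\tau/M}.$$

Hence, if $u>\tau$ and $\Phi_u>0$, a child with fewer than $M$ samples is selected. That visit lowers the sum by one, while the expiring sample raises it by at most one. So $\Phi_u\le1$ for all $u>\tau$, and each child has at least $M-1$ visits in the last window.

Now let $j$ be suboptimal, and write $n=n(j,J)$ and $S=S(j,J)$. Taking $\lambda=2\Delta$ in (6) gives

$$\mathbb P(S\ge n\Delta/2)\le\mathbb P(n<M)+e^{-M\Delta^2/2}.$$

Since $M$ is arbitrary, the left side tends to zero. The average payoff of $j$ during $J$ is at most $\mu^*-\Delta+(s+S)/n$, so it is below $\mu^*-\Delta/3$ with probability tending to one. The highest average among the children is at least the average at the root during $J$, which tends to $\mu^*$ by (3) and the first paragraph. Hence R2 fails with vanishing probability. Bounded convergence removes the conditioning on the environment. ∎

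## Appendix F: Proof of Proposition 1

(a) Let the root have two leaves, $a$ and $b$. Leaf $b$ always pays $0$. Leaf $a$ pays $1/2$ at iteration 1 and pays $1$ afterwards. Ties in (2) go to $b$. Condition on the event, of probability $1/2$, that iteration 1 expands $b$.

When the window holds $n\ge1$ samples, $N$ of them from $b$, leaf $b$ is selected exactly if $N=0$, or if $0<N<n$ and

$$c\sqrt{\log n}\left(N^{-1/2}-(n-N)^{-1/2}\right)\ge1.$$

This condition is preserved when $N$ decreases or $n$ increases. So there is an integer $m=m(\tau)\ge1$ such that $N_u(b)<m$ is necessary for selecting $b$, and is also sufficient when $u>\tau$.

Suppose $b$ is selected at iteration $u$. Its last selection in $[u,u+\tau]$ shows that this interval contains at most $m$ selections of $b$. Hence $W_{u+\tau+1}$ contains at most $m-1$, and $b$ is selected at $u+\tau+1$. Thus $b$ is selected at all iterations $1+k(\tau+1)$ with $k\ge0$.

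Here $\tau=\tau(t)=\lceil4\sqrt{t\log t}\,\rceil$. For each $k\ge1$, the integer $t-1-k(\tau(t)+1)$ is negative at $t=2$, tends to infinity, and increases by at most one when $t$ does. It therefore vanishes at some $t>k$. For that horizon, iteration $t$ selects $b$.

(b) Let every leaf pay $0$ up to a random iteration $T$ and pay $1$ afterwards, where $\mathbb P(T\ge t)=1/\log t$ for $t\ge3$. There is exactly one breakpoint, and $\mu^*=1$. On the event $\{T\ge t\}$ we have $\bar F_t=0$. ∎
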